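# How to prove the weak infeasibility of Lasserre's relaxations by completing the square

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waki proved that if Lasserre's semidefinite programming relaxation of order $r$ is infeasible and the objective polynomial has degree less than $2r$, then the relaxation is weakly infeasible. His proof combines a theorem of alternatives with an inductive lemma on moment matrices. This note proves the same theorem directly from the definition of weak infeasibility. The argument is a single induction on the degree of a monomial, and its only step is to complete a square. It uses no duality, no moment matrices and no representation theorem for nonnegative polynomials. It also gives the almost feasible solutions explicitly.

**Key words:** Semidefinite programming, weak infeasibility, Lasserre's relaxation, sums of squares.

## 1. Introduction

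An infeasible semidefinite program (SDP) is *weakly infeasible* when positive semidefinite matrices can satisfy its equations to any prescribed accuracy. In floating-point arithmetic such a problem is hard to tell from a feasible one, so it is a demanding test for SDP solvers.

Waki [10, Theorem 3.1] found a natural source of these problems in Lasserre's SDP relaxation [3] of polynomial optimization problems (POPs). If the objective has degree less than $2r$, then the relaxation of order $r$ is weakly infeasible whenever it is infeasible. His proof works on the dual side. By a theorem of alternatives [8, Theorem 3.2.2], it suffices to exclude a dual improving ray. Such a ray gives a positive semidefinite moment matrix whose first entry is zero. An induction on $r$, with two cases at each step, then shows that all moments of degree less than $2r$ vanish.

This note gives a direct proof, based on the identity

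$$2uv+\frac{v^2}{t^2}=\Big(tu+\frac vt\Big)^2-t^2u^2 \qquad (t>0). \tag{1}$$

Every nonconstant term of degree less than $2r$ can be written as $2uv$ with $\deg u<\deg v\le r$. Up to the small error $v^2/t^2$, identity (1) exchanges this term for a square and a term of lower degree. Repeating the exchange leaves a constant, which the free variable of the relaxation absorbs.

Completing a square in this way is classical. The resulting approximation statement, Lemma 3.2, also follows from results of Lasserre [4] and of Ghasemi and Marshall [1]. What we contribute is the short argument, which needs neither these results nor the tools behind them.

Section 2 recalls the definitions. The theorem is proved in Section 3 from one lemma, whose proof is Appendix A. Section 4 writes out the almost feasible solutions, and Section 5 compares the proof with earlier work. The proof does not depend on these last two sections.

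### 1.1. Notation and symbols

Let $x=(x_1,\dots,x_n)$. For a vector $\alpha$ of $n$ nonnegative integers, put $|\alpha|=\sum_i\alpha_i$ and $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$. We call $x^\alpha$ a *monomial*. A *term* is a polynomial $cx^\alpha$, where $c$ is a nonzero real number of either sign. The coefficient of $x^\alpha$ in a polynomial $p$ is $p_\alpha$.

We write $\mathbb R_k[x]$ for the space of real polynomials of degree at most $k$, in which limits are taken coefficientwise. The set of sums of squares of elements of $\mathbb R_k[x]$ is $\Sigma_k$. For symmetric matrices, $A\bullet B=\operatorname{tr}(AB)$, and $X\succeq0$ means that $X$ is positive semidefinite.

## 2. Preliminaries

Consider an SDP in the standard form

$$\sup\{C\bullet X \mid A_i\bullet X=b_i\ (i=1,\dots,\ell),\ X\succeq0\}. \tag{2}$$

We use the definition in [10, Section 2]. Problem (2) is *weakly infeasible* if it has no feasible solution, but for each $\epsilon>0$ some $X\succeq0$ satisfies $|A_i\bullet X-b_i|<\epsilon$ for all $i$.

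Let $f,f_1,\dots,f_m$ be real polynomials, and consider the POP

$$\inf\{f(x)\mid x\in\mathbb R^n,\ f_1(x)\ge0,\dots,f_m(x)\ge0\}. \tag{3}$$

Let $\bar r$ be the least integer such that all these polynomials have degree at most $2\bar r$. For an integer $r\ge\bar r$, put $r_j=r-\lceil\deg(f_j)/2\rceil$ and

$$M_r=\Sigma_r+f_1\Sigma_{r_1}+\dots+f_m\Sigma_{r_m}.$$

The union $M$ of the sets $M_r$ is the quadratic module generated by $f_1,\dots,f_m$. Lasserre's relaxation of order $r$ is

$$\sup\{\rho\in\mathbb R\mid f-\rho\in M_r\}. \tag{4}$$

We recall how (4) is read as an SDP. Let $w_k$ be the column vector of the monomials of degree at most $k$. Since $\sum_i(a_i^Tw_k)^2=w_k^T\big(\sum_i a_ia_i^T\big)w_k$, the elements of $\Sigma_k$ are the polynomials $w_k^TYw_k$ with $Y\succeq0$. Hence $M_r$ consists of the polynomials

$$p_X=w_r^TX_0w_r+\sum_{j=1}^m f_j\,w_{r_j}^TX_jw_{r_j},\qquad X=\operatorname{diag}(X_0,\dots,X_m)\succeq0 .$$

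Compare coefficients in $f-\rho=p_X$. The constant coefficient only determines the objective value $\rho=f(0)-p_X(0)$. The other coefficients give the equations of (2):

$$(p_X)_\alpha=f_\alpha\qquad(0<|\alpha|\le2r). \tag{5}$$

## 3. The weak infeasibility of the relaxations

**Theorem 3.1** (Waki [10, Theorem 3.1])**.** *Suppose that $r\ge\bar r$, that $\deg(f)<2r$, and that no real number $\rho$ satisfies $f-\rho\in M_r$. Then the relaxation (4) of order $r$ is weakly infeasible.*

The proof rests on the next lemma, which is derived from identity (1) in Appendix A. Let $D_r$ be the closure in $\mathbb R_{2r}[x]$ of the set

$$\Sigma_r+\mathbb R=\{\sigma+\rho\mid\sigma\in\Sigma_r,\ \rho\in\mathbb R\}.$$

**Lemma 3.2.** *Every polynomial of degree less than $2r$ belongs to $D_r$.*

*Proof of Theorem 3.1.* The relaxation is infeasible by hypothesis. Let $\epsilon>0$. By Lemma 3.2, there are $\sigma\in\Sigma_r$ and $\rho\in\mathbb R$ such that every coefficient of $\sigma+\rho-f$ has absolute value less than $\epsilon$. Write $\sigma=w_r^TX_0w_r$ with $X_0\succeq0$, and take $X=\operatorname{diag}(X_0,0,\dots,0)$. Then $X\succeq0$ and $p_X=\sigma$, so each equation in (5) holds with error less than $\epsilon$. □

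Since $M_r\subseteq M$, we recover Waki's corollary on the whole hierarchy.

**Corollary 3.3** ([10, Corollary 3.3])**.** *If $\deg(f)<2\bar r$ and no real number $\rho$ satisfies $f-\rho\in M$, then (4) is weakly infeasible at every order $r\ge\bar r$.*

**Remark 3.4.** Weak infeasibility is sometimes defined as infeasibility without a dual improving ray, that is, without a vector $y$ such that $\sum_iy_iA_i\succeq0$ and $b^Ty<0$. This form of the conclusion follows at once. Take matrices $X^{(k)}\succeq0$ whose errors tend to zero. If $\sum_iy_iA_i\succeq0$, then

$$b^Ty=\lim_{k\to\infty}\Big(\sum_iy_iA_i\Big)\bullet X^{(k)}\ge0 .$$

**Remark 3.5.** In Theorem 3.1, the hypothesis $\deg(f)<2r$ can be weakened to the hypothesis that the homogeneous part $h$ of degree $2r$ of $f$ lies in $\Sigma_r$. Indeed, $f-h\in D_r$ by Lemma 3.2, so $f\in D_r$. This is the only use made of the degree of $f$.

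## 4. The explicit almost feasible solutions

Let $\deg(f)<2r$ and fix $t>0$. The induction in Appendix A amounts to the following procedure, applied to each nonconstant term of $f$.

1. If the current term has degree $d$, write it as $2uv$, where $v$ is a monomial of degree $\min(d,r)$.
2. Record the square $(tu+v/t)^2$, and replace the current term by $-t^2u^2$.
3. Repeat until the current term is a constant.

Each round replaces the positive integer $2r-d$ by $\min\{2r,\,2(2r-d)\}$, so each term of $f$ needs at most $\lceil\log_2(2r)\rceil$ rounds. Let $\sigma_t\in\Sigma_r$ be the sum of all recorded squares, and let $\rho_t$ be the sum of $f(0)$ and the final constants. Adding the identities (1) gives

$$\sigma_t+\rho_t=f+\frac1{t^2}\sum v^2,$$

with one monomial $v$ for each round. Thus, if $f$ has $s$ nonconstant terms, every equation in (5) holds with error at most $s\lceil\log_2(2r)\rceil/t^2$.

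**Example 4.1.** Waki's test problem minimizes $-x-y$ subject to $x\ge\frac12$, $y\ge\frac12$ and $xy\le\frac12$. All its relaxations are infeasible [10, Example 3.4]. The procedure gives

$$\Big(\frac xt-\frac t2\Big)^2+\Big(\frac yt-\frac t2\Big)^2-\frac{t^2}2=-x-y+\frac{x^2+y^2}{t^2}.$$

The same two squares therefore satisfy (5) with error $1/t^2$ at every order $r\ge1$.

**Example 4.2.** Take $f=2xyz$, no constraints, and $r=2$. The relaxation is infeasible because $f$ is unbounded below. Two rounds give

$$\Big(tx+\frac{yz}t\Big)^2+\Big(\frac{x^2}t-\frac{t^3}2\Big)^2-\frac{t^6}4=2xyz+\frac{y^2z^2+x^4}{t^2}.$$

## 5. Discussions

**5.1. The original proof.** The closest earlier argument is Waki's. By the separation theorem, our Lemma 3.2 is equivalent to his lemma on moment matrices [10, Lemma 3.2], and identity (1) is the primal counterpart of the $2\times2$ principal submatrices in his appendix. Our proof does not use this equivalence.

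Working with the polynomials themselves removes the theorem of alternatives, the dual SDP, and the translation of an improving ray into a moment matrix. The induction is shorter too: $r$ stays fixed, the base case is a constant, and one step covers all positive degrees. Finally, the proof constructs the almost feasible matrices, whereas the dual argument only shows that they exist.

**5.2. Similar approximation results.** If $\deg(f)<2r$ and $\epsilon>0$, then $f+\epsilon\sum_ix_i^{2r}$ becomes a sum of squares after a large constant is added. This known fact implies Lemma 3.2. It is a special case of [4, Corollary 5] and of [1, Corollary 3.7]; see also Marshall [6, Proposition 5.1].

The proof in [4] uses duality and moment inequalities, obtained by inductions on the degree and on the number of variables. The proof in [1] uses the theorem of Hurwitz [2] and Reznick [9] that forms arising from the arithmetic-geometric mean inequality are sums of squares. Splitting a monomial and completing the square is also the basic move in the proof of that theorem in [1, Theorem 2.1]. There, both $u^2$ and $v^2$ must be reduced to pure powers of the variables, which takes an induction on the number of variables and a separate argument for two variables.

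Weak infeasibility allows any small error. We may therefore leave $v^2/t^2$ as it is and follow only $u^2$, whose degree drops. This is why so little is needed here.

**5.3. General weakly infeasible SDPs.** Lourenço, Muramatsu and Tsuchiya [5] and Pataki and Touzov [7] describe how to approach the positive semidefinite cone in a general weakly infeasible SDP, by adding large multiples of suitable directions one after another. The growing coefficients in Example 4.2 follow the same pattern. For the relaxation of the Motzkin polynomial, such directions are written out in [7, Example 4].

## Appendix A. A proof of Lemma 3.2

The set $\Sigma_r+\mathbb R$ is closed under addition, and hence so is its closure $D_r$. It therefore suffices to show that every term of degree $d<2r$ lies in $D_r$. We use strong induction on $d$. Constants lie in $D_r$ by definition.

Let $0<d<2r$. Write the term as $2uv$, where $v$ is a monomial of degree $\min(d,r)$ and $u$ is a term. Since $\deg v>d/2$, the term $-t^2u^2$ has degree less than $d$, so it lies in $D_r$ for every $t>0$. Since $\deg u<\deg v\le r$, we also have $(tu+v/t)^2\in\Sigma_r$. Hence

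$$2uv+\frac{v^2}{t^2}=\Big(tu+\frac vt\Big)^2+(-t^2u^2)\in D_r .$$

As $D_r$ is closed, letting $t\to\infty$ gives $2uv\in D_r$. □
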